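# The Maximin Pattern Redundancy of Partitions with Small Summands

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine to first order the maximin average redundancy for patterns of length $n$ when the memoryless source is given by an unknown partition of $c$ into summands at most $d$. Garivier used such sources to bound pattern redundancy from below. We assume $\ln c\ll d\ll\sqrt c$ and $n\gg(c/d)\ln c$. With $\Lambda=\ln(c/d^2)$, the redundancy reaches the log-cardinality of the family at $n\sim8cd\Lambda$, and not before. It is half the log-cardinality throughout $cd/\Lambda\ll n\ll cd\Lambda$, and explicit formulas cover the other ranges. For the class of all memoryless sources with no probability above $m/n$, where $\ln n\ll m\ll n^{2/3}$, the redundancy is asymptotic to $\frac2{3\pi}\sqrt m\,\ln^{3/2}(n/m^{3/2})$ nats, and priors on partitions attain it. A second formula covers $1/n\ll m\ll\ln n$. The constant $2/(3\pi)$ comes from an inequality for non-colliding Brownian bridges.

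## 1. Introduction

### 1.1. Universal Coding

Identify a lossless code with its coding distribution $q$. If the message has law $P_\theta$, the average redundancy of the code is the relative entropy $D(P_\theta\|q)$. When $\theta$ is unknown, one may minimize either the largest redundancy or its average under the least favorable prior. For a finite set of messages, these minimax and maximin values coincide [1]. Both equal the capacity of the channel from parameter to message.

We measure information in nats. All parameters may depend on $n$, and limits are taken as $n\to\infty$. We write $a\ll b$ for $a/b\to0$, $x^+=\max(x,0)$ and $\ln^+x=(\ln x)^+$.

### 1.2. Pattern Coding

Memoryless sources on an infinite alphabet have no universal code [2], but their patterns do [3,4]. The *pattern* of a string numbers its symbols in order of first appearance, so that "mississippi" becomes 12332332442. The *profile* $\Phi=(\Phi_j)_{j\ge1}$ records how many symbols occur exactly $j$ times. Under a memoryless source, the probability of a pattern depends only on its profile.

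Let $\Psi_1^n$ be the pattern of $n$ symbols. The maximin pattern redundancy of a class $\Theta$ of memoryless sources is
$$R(n,\Theta)=\sup_W I(W;\Psi_1^n),$$
where $W$ ranges over random elements of $\Theta$. It is non-decreasing in $n$ and in $\Theta$.

### 1.3. Partitions with Small Summands

Let $\Theta_{c,d}$ be the set of partitions $\theta$ of the integer $c$ into summands at most $d$. Each defines a source with probabilities $\theta_i/c$. Garivier [5] recovers $\theta$ by rescaling and rounding the sorted symbol counts, with error probability at most $2c\exp(-n/(8c(d+1/6)))$. For $d\to\infty$ and fixed $\varepsilon>0$, Fano's inequality then gives
$$R(n,\Theta_{c,d})\sim\ln|\Theta_{c,d}|\qquad\text{if } n\ge(8+\varepsilon)cd\ln c.\tag{1}$$

We ask how much redundancy these sources can force under the best prior, including when $\theta$ cannot be recovered. We also ask whether anything is lost by requiring a common denominator. For this purpose, let $\mathcal P_{m/n}$ be the class of all distributions on a countable alphabet whose probabilities are at most $m/n$. It contains $\Theta_{c,d}$ when $nd/c\le m$.

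## 2. Theorems

For unrestricted memoryless sources, early bounds are due to Orlitsky, Santhanam and Zhang [4] and to Shamir [6]. Taking $d$ proportional to $\sqrt c$ in (1), Garivier obtained a lower bound of order $(n/\ln n)^{1/3}$. Acharya, Das and Orlitsky [7] raised it to $0.3n^{1/3}$ bits, and upper bounds within a power of $\ln n$ are given in [7,8]. These results concern sources whose probabilities may be of order $n^{-1/3}$ or larger. Below that scale, we obtain bounds that match in the leading constant.

Put $\varphi(x)=x-x^3/3$ for $0\le x\le1$ and $\varphi(x)=2/3$ for $1\le x\le\infty$. Define
$$F_1(v)=\frac12+\frac12\int_0^1\min\Big(1,\frac vt\Big)dt=\begin{cases}\frac12(1+v-v\ln v),&v\le1,\\ 1,&v\ge1,\end{cases}$$
$$F_2(u)=\int_0^1\varphi(ut)\,dt=\begin{cases}\frac u2-\frac{u^3}{12},&u\le1,\\ \frac23-\frac1{4u},&u\ge1.\end{cases}$$

**Theorem 1.** *Let $\ln c\ll d\ll\sqrt c$ and $\Lambda=\ln(c/d^2)$. Then $\ln|\Theta_{c,d}|\sim d\Lambda$, and the following hold.*

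*(i) If $n/(8cd\Lambda)\to v\in(0,\infty]$, then $R(n,\Theta_{c,d})\sim F_1(v)\,d\Lambda$. The uniform prior attains this value to first order.*

*(ii) If $cd/\Lambda\ll n\ll cd\Lambda$, then $R(n,\Theta_{c,d})\sim\frac12d\Lambda$.*

*(iii) If $\pi\sqrt{cd/(n\Lambda)}\to u\in(0,\infty]$ and $m=nd/c\gg\ln c$, then*
$$R(n,\Theta_{c,d})\sim\frac{F_2(u)}\pi\sqrt m\,\Big(\ln\frac n{m^{3/2}}\Big)^{3/2}.$$

Up to subsequences, these cases cover all $n\gg(c/d)\ln c$. Part (i) shows how far (1) can be improved in this range of $d$. The factor $\ln c$ can be replaced by $\ln(c/d^2)$, and then no prior or estimator permits a constant below 8.

**Theorem 2.** *(i) If $\ln n\ll m\ll n^{2/3}$, then*
$$R(n,\mathcal P_{m/n})\sim\frac2{3\pi}\sqrt m\,\Big(\ln\frac n{m^{3/2}}\Big)^{3/2}.$$
*(ii) If $1/n\ll m\ll\ln n$, then*
$$R(n,\mathcal P_{m/n})\sim\frac12\sum_{j\ge2}\ln^+\frac{nm^{j-1}}{j!}.$$
*(iii) If $m\asymp\ln n$, then $R(n,\mathcal P_{m/n})\asymp\ln^2n$.*

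*In each case, the lower bound is given by a prior on some $\Theta_{c,d}\subset\mathcal P_{m/n}$.*

For $m=n^\alpha$ with $0<\alpha<2/3$, the redundancy thus has order $\sqrt m\ln^{3/2}n$. Within this class, (1) requires $d^2\le m/(8\ln c)$, so it yields at most $d\ln(c+1)=O(\sqrt{m\ln n})$. Theorem 2 gains a factor of order $\ln n$ and shows that no more can be gained.

The theorems do not cover the boundary cases $d\asymp\sqrt c$ and $m\asymp n^{2/3}$. They also leave the constant undetermined for $m\asymp\ln n$.

Several ingredients have precedents. Poisson sampling and grouping of nearby probabilities are used in [7,8]. The exponent $3/2$ appears in entropy upper bounds for Gaussian mixtures [9], and the number of components needed to approximate such mixtures is determined up to constants in [10]. Comparisons related to Lemma 3 are used to bound permutation-channel capacities in [11,12]. We also use the splitting of distributions into a common part and a remainder, as in [13], and the maximal-volume principle [14].

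## 3. Proofs

For long messages, a symbol's summand is mainly confused with the two adjacent values. We treat this case in Section 3.2. For short messages, many values are confused, and the number of distinguishable sources is governed by determinants $\det[e^{x_ay_b}]$. Section 3.3 estimates them, and Sections 3.4 and 3.5 derive matching bounds.

### 3.1. Poisson Sampling

Put $n^\pm=n\pm n^{2/3}$. Let $\Phi^\pm$ be the profile of a sample whose length $N$ is an independent Poisson variable of mean $n^\pm$. The profile determines $N$ and is sufficient for the pattern, so $I(W;\Phi^\pm)=\sum_r\mathbb P(N=r)I(W;\Psi_1^r)$. Hence, uniformly over priors,
$$I(W;\Phi^-)-o(H(W))\le I(W;\Psi_1^n)\le(1+o(1))I(W;\Phi^+).\tag2$$
We use $n^-$ for lower bounds and $n^+$ for upper bounds. If $P_\theta$ is the law of the profile, then $I(W;\Phi)\le\sup_\theta D(P_\theta\|q)$ for every sub-probability $q$.

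The symbol counts $Y_i$ are now independent Poisson variables. Write $\mathrm{Po}_\lambda(j)=e^{-\lambda}\lambda^j/j!$. By Chernoff's bound, the tail of $\mathrm{Po}_\lambda$ starting at $x$, on either side of $\lambda$, has mass at most
$$\exp\Big(-\max\Big\{(\sqrt x-\sqrt\lambda)^2,\ \frac{(x-\lambda)^2}{2\max(x,\lambda)}\Big\}\Big).\tag3$$
For a partition, a summand $t$ gives a count of mean $t\gamma$, where $\gamma=n^\pm/c$.

### 3.2. Long Messages: Theorem 1(i)

Let $a_t$ be the number of summands equal to $t$. Put $\psi_t=\ln(1+a_t)$ and $b_t=\gamma/(8t)$. If $x_t\ge0$ and $\sum_ttx_t\le Cc$, then
$$\sum_{t=1}^d\ln(1+x_te^{-\Lambda})\le\sum_{t=1}^d\Big(\ln\frac dt+\frac{tx_td}c\Big)\le(1+C)d.\tag4$$
In particular, $\sum_t(\psi_t-\Lambda)^+\le2d$.

For fixed $\eta\in(0,1)$, the weights
$$w(a)=\prod_{t=1}^d\frac\eta2(1+a_t)^{-1-\eta},\qquad a\in\{0,1,\dots\}^d,$$
sum to at most 1. Each partition has weight at least $\exp(-(1+\eta)d\Lambda-O_\eta(d))$. On the other hand, every choice of $a_2,\dots,a_d\le e^\Lambda$ can be completed with ones to a partition of $c$. Therefore $\ln|\Theta_{c,d}|\sim d\Lambda$.

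**Lower bound.** Let $W$ be uniform. Put
$$N_t=\sum_{s\ge t}a_s,\qquad \hat N_t=\#\{i:Y_i\ge(t-\tfrac12)\gamma\},\qquad M_t=\mathbb E[\hat N_t\mid W].$$
The $\hat N_t$ are the column lengths of Garivier's estimator. We have $M_t=N_t+\sum_s\varepsilon_{ts}a_s$, where $|\varepsilon_{ts}|$ is the probability that a summand $s$ falls on the wrong side of the threshold.

Write $|s-t+\frac12|=l+\frac12$. Then $\max(s,t)\le t(1+l)$, and (3) gives, for large $n$,
$$|\varepsilon_{ts}|\le e^{-(1+l)b_t}\le2^{1-|s-t|}e^{-b_t}.$$
Since $a_s=N_s-N_{s+1}$ and $b_d\to\infty$, two distinct partitions satisfy $\|M-M'\|_\infty\ge\frac12\|N-N'\|_\infty\ge\frac12$. Thus the integers $\lfloor2M_t\rfloor$ determine $W$.

Also, $\mathbb E(\hat N_t-M_t)^2\le e^{-b_t}x_t$, where $x_t=\sum_s2^{1-|s-t|}\mathbb Ea_s$ satisfies $\sum_ttx_t=O(c)$. An integer variable $Z$ has entropy at most $\frac12\ln(1+\mathbb EZ^2)+O(1)$. By (4),
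$$H(W\mid\Phi^-)\le\sum_tH\big(\lfloor2M_t\rfloor-2\hat N_t\big)\le\frac12\sum_t(\Lambda-b_t)^++O(d).$$
With (2), this yields
$$I(W;\Psi_1^n)\ge\frac12\sum_t\big(\Lambda+\min(\Lambda,b_t)\big)-o(d\Lambda)=(F_1(v)-o(1))\,d\Lambda.$$

**Upper bound.** For $v\ge1$, the cardinality bound suffices. Let $v<1$, and let $\beta_t=\sum_j\min(\mathrm{Po}_{(t-1)\gamma}(j),\mathrm{Po}_{t\gamma}(j))$. Let $Z$ be Poisson of mean $\gamma\sqrt{t(t-1)}$. The identity $\min(p,q)=\sqrt{pq}\,e^{-|\ln(p/q)|/2}$ and Jensen's inequality give
$$\ln\frac1{\beta_t}\le\frac\gamma2\big(\sqrt t-\sqrt{t-1}\big)^2+\frac12\mathbb E\Big|Z\ln\frac t{t-1}-\gamma\Big|=b_t+O\Big(\sqrt{\frac\gamma t}+\frac\gamma{t^2}\Big).\tag5$$
The error term is $o(\Lambda)$ when $t/d$ is bounded away from 0.

We use the code $q=\sum_aw(a)P_a$. Here $P_a$ is the profile law with $a_t$ symbols of mean $t\gamma$, whether or not $\sum_tta_t=c$.

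Fix a partition with multiplicities $a$. For $2\le t\le d$, put
$$A_t=\lfloor\min(a_{t-1}/2,\,a_t/2,\,e^\Lambda)\rfloor,\qquad r_t=1+\lfloor\sqrt{A_t\beta_t}/\Lambda\rfloor.$$
Form disjoint groups, with group $t$ containing $A_t$ summands $t-1$ and $A_t$ summands $t$. In that group, change $\delta_t$ summands from $t$ to $t-1$, where $0\le\delta_t<r_t$. This produces $\prod_tr_t$ distinct vectors $a'\le2a$. Let $\bar P$ be the average of their laws. Then
$$D(P_a\|q)\le(1+\eta)\sum_t\psi_t-\sum_t\ln r_t+D(P_a\|\bar P)+O_\eta(d).\tag6$$

We claim that $D(P_a\|\bar P)\le3d$. By independence and data processing, it suffices to bound by 3 the contribution of one group with $r_t\ge2$. Drop the index $t$, and put $\mu=A\beta\ge\Lambda^2$.

The two Poisson laws in the group have a common component of weight $\beta$. Reveal how many counts were drawn from each of the two remainders, and call these numbers $A-i$ and $A-j$. Given them, the law of the group's profile does not depend on $\delta$. For $\delta=0$, both $i$ and $j$ are binomial with mean $\mu$. For $j\ge\delta$, the likelihood ratio of $\delta$ against 0 is
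$$\frac{\binom{A+\delta}{i+\delta}\binom{A-\delta}{j-\delta}}{\binom Ai\binom Aj}\ge\Big(\frac{j-\delta}{i+\delta}\Big)^\delta.$$
Except with probability $2/\Lambda$, both $i$ and $j$ lie within $\sqrt{\Lambda\mu}$ of $\mu$. The ratio is then at least $1-4/\sqrt\Lambda\ge\frac12$ for all $\delta<r$. In every case, its average over $\delta$ is at least $1/r$. The group therefore contributes at most $\ln2+(2/\Lambda)\ln r\le3$, as claimed.

Finally, put $\chi_t=\min(\psi_{t-1},\psi_t,\Lambda)$. Averaging consecutive terms and using (4),
$$\sum_t\psi_t\le\frac12\sum_{t\ge2}(\Lambda+\chi_t)+\Lambda+2d.$$
Moreover, $\ln r_t\ge\frac12(\chi_t-\ln(1/\beta_t))^+-O(\ln\Lambda)$. By (5) and (6), uniformly over partitions,
$$D(P_a\|q)\le\frac12\sum_{t\ge2}\Big(\Lambda+\min\Big(\Lambda,\ln\frac1{\beta_t}\Big)\Big)+(\eta+o(1))d\Lambda\le(F_1(v)+\eta+o(1))d\Lambda.$$
Letting $\eta\to0$ proves (i). ∎

### 3.3. A Determinant Inequality

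For $x_1<\dots<x_k$ and $y_1<\dots<y_k$, define
$$D_k(x,y)=e^{-\sum_ax_ay_a}\det[e^{x_ay_b}].$$

**Lemma 1.** *The function $D_k$ depends only on the gaps $x_{a+1}-x_a$ and $y_{a+1}-y_a$, and is non-decreasing in each. If $x_k-x_1\le1$, $y_k-y_1\le T$ and $k\le T$, then*
$$\ln D_k\le-\frac{\pi^2k^3}{6T}+\frac{2k^2}{\sqrt T}+\frac{7k^{7/2}}{T^{3/2}}.$$

*Proof.* By the Karlin–McGregor formula [15], $D_k$ is the probability that independent Brownian bridges from $x_a$ to $y_a$ over $[0,1]$ never meet. In terms of standard bridges $B_a$, this event is
$$B_{a+1}(t)-B_a(t)+(1-t)(x_{a+1}-x_a)+t(y_{a+1}-y_a)>0\quad\text{for all }a,t.$$
This proves the first assertion. The event is also a translate of a fixed convex set by a vector linear in $(x,y)$. Gaussian measures are log-concave [16], so $\ln D_k$ is jointly concave in the gaps.

Let $1\le r\le k$, and consider the $k'=k-r+1$ windows of $r$ consecutive indices. Windows whose starting points agree modulo $r$ involve independent bridges. Multiplying over the $r$ residues shows that $(D_k)^r$ is at most the product of $D_r$ over all windows.

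Averaged over the windows, each $x$-gap is at most $1/k'$ and each $y$-gap is at most $T/k'$. When all gaps equal these values, Vandermonde's formula gives
$$D_r=\prod_{j=1}^{r-1}(1-e^{-j\tau})^{r-j},\qquad\tau=T/k'^2.$$
Put $g(z)=-\ln(1-e^{-z})$. Concavity and monotonicity give
$$\ln D_k\le-k'\sum_{j<r}\Big(1-\frac jr\Big)g(j\tau)\le-k'\sum_{j\ge1}\Big(1-\frac jr\Big)g(j\tau).$$
The function $g$ is decreasing, has integral $\pi^2/6$, and satisfies $g(z)\le z^{-1/2}$. Hence $\sum_jg(j\tau)\ge\pi^2/(6\tau)-2/\sqrt\tau$. Expanding the logarithm gives
$$\sum_jjg(j\tau)=\sum_{l\ge1}\frac1{4l\sinh^2(l\tau/2)}\le\frac2{\tau^2}.$$
Thus
$$\ln D_k\le-\frac{\pi^2k'^3}{6T}+\frac{2k^2}{\sqrt T}+\frac{2k^5}{rT^2}.$$
Take $r=\lceil k\sqrt{k/T}\rceil$. Then $k'^3\ge(1-3\sqrt{k/T})k^3$, and the result follows from $\pi^2/2+2<7$. ∎

### 3.4. Short Messages: Lower Bound

**Lemma 2.** *Let $c,d$ be any positive integers with $nd/c\le m$. Let $\gamma=n^-/c$ and $\lambda_1,\dots,\lambda_k\in\{\gamma,2\gamma,\dots,d\gamma\}$. Let $J$ be a set of integers with minimum $j_0\ge1$, and let $w_j\ge\sum_a\mathrm{Po}_{\lambda_a}(j)$ for $j\in J$. Define*
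$$G_{ab}=\sum_{j\in J}\frac{\mathrm{Po}_{\lambda_a}(j)\mathrm{Po}_{\lambda_b}(j)}{w_j},\qquad\mathcal D=\frac12\ln\det\Big(I+\frac n{km}G\Big).$$
*If $c\gamma^{j_0}/j_0!\to0$ and $\mathcal D\gg k$, then $R(n,\Theta_{c,d})\ge(1-o(1))\mathcal D$.*

*Proof.* Fix $\eta\in(0,1/4)$ and put $\rho=\eta n/(km)$. Expanding the determinant in principal minors, we find a set $S$ of $s\ge1$ indices with
$$(n/(km))^s\det G_S\ge2^{-k}e^{2\mathcal D}.$$

Given $g\in[0,\rho]^S$, take independently for each $a\in S$ a Poisson$(g_a)$ number of summands $\lambda_a/\gamma$. The profile entries $Z_j$ of these symbols are independent Poisson variables. For $j\in J$, their means are $\sum_ag_a\mathrm{Po}_{\lambda_a}(j)\le\rho w_j$.

The vector $\xi_a=\sum_{j\in J}Z_j\mathrm{Po}_{\lambda_a}(j)/w_j$ therefore has mean $G_Sg$ and covariance at most $\rho G_S$. In the norm $\|x\|^2=x^\top G_Sx$, we get $\mathbb E\|G_S^{-1}\xi-g\|^2\le\rho s$.

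Choose a maximal $2\sqrt{\rho s/\eta}$-separated subset of the cube. Its points can be decoded with error probability at most $\eta$. A Euclidean ball of radius $\sqrt s$ in $\mathbb R^s$ has volume at most $(2\pi e)^{s/2}$, so the number of points is at least
$$\Big(\frac{\eta\rho}{8\pi e}\Big)^{s/2}\sqrt{\det G_S}\ge e^{\mathcal D-O_\eta(k)}.$$

The summands have expected total at most $k\rho d\le\eta c$. Except with probability $\eta$, we can complete them with ones to an element of $\Theta_{c,d}$. Otherwise we use an arbitrary element. The added symbols affect the entries in $J$ with probability at most $c\gamma^{j_0}/j_0!=o(1)$. A decoder holding $\Psi_1^n$ can simulate $\Phi^-$, except with probability $o(1)$.

For each chosen $g$, some realization of the random partition is therefore decoded as $g$ with error probability at most $2\eta+o(1)$. Put the uniform prior on these realizations, apply Fano's inequality, and let $\eta\to0$. ∎

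From now on, $L=\ln(n/m^{3/2})$. Under the assumptions of Theorem 1(iii), $z=n/(cd)=m/d^2$ tends to 0. We have $L=\Lambda+\frac12\ln(1/z)$ and $\ln n\asymp\ln c$. Consequently,
$$L\to\infty,\qquad m\gg\ln n,\qquad\frac{\pi d}{\sqrt{mL}}\to u.\tag7$$

**Choice of means.** Fix $\eta$ with $1/\eta\ge2$ an integer, and put $h_0=\pi/(2\sqrt L)$. Implicit constants in the rest of this subsection may depend on $\eta$ and $u$. For $t\in\{\eta,2\eta,\dots,1-\eta\}$, let
$$I_t=[t\sqrt m,\ (t+\eta-\eta^2)\sqrt m].$$
Near $s\in I_t$, the points $\sqrt{i\gamma}$, $i\le d$, have spacing $(1+o(1))\gamma/(2s)$.

If $u<\infty$, keep all these points in $I_t$ and put $x_t=u(t+\eta)$. If $u=\infty$, keep a greedily chosen subset with gaps in $[h_0,(1+o(1))h_0]$ and put $x_t=1$. In both cases the gaps are at least $h_0/x_t$, and the number of points is
$$k_t\ge(1-o(1))\,\eta(1-\eta)\frac t{t+\eta}\cdot\frac{x_t\sqrt m}{h_0}.\tag8$$
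Let $s_1<\dots<s_k$ be all the retained points, and set $\lambda_a=s_a^2$. Then $k\asymp\sqrt{mL}$, and the smallest gap $h$ has order $L^{-1/2}$.

Take $j_0=\lceil\eta^2m/4\rceil$ and $J=\{j\ge j_0\}$. Since $\gamma\ll m$ and $m\gg\ln c$, we have $c\gamma^{j_0}/j_0!\le c(e\gamma/j_0)^{j_0}\to0$.

**The matrix $G$.** Put
$$\nu_j=\int_0^\infty\mathrm{Po}_{s^2}(j)\,ds=\frac{\sqrt\pi}2\binom{2j}j4^{-j}.$$
The integrand is unimodal, with maximum $O(\nu_j)$ by Stirling's formula. Its sum over $h$-separated points is thus at most $\nu_j/h+O(\nu_j)$, and we may take $w_j=2\nu_j/h$. The series for $\cosh$ gives
$$\sum_{j\ge0}\frac{\mathrm{Po}_{s^2}(j)\mathrm{Po}_{s'^2}(j)}{\nu_j}=\frac{e^{-(s-s')^2}+e^{-(s+s')^2}}{\sqrt\pi}.$$

Let $\Sigma_t$ be the positive definite matrix $[e^{-(s_a-s_b)^2}]$ on the points of $I_t$. Let $\Sigma$ be block diagonal with these blocks. Using (3) for the omitted terms $j<j_0$, we see that $(2\sqrt\pi/h)G-\Sigma$ has entries $O(e^{-\eta^4m})$. By (7), these are smaller than every power of $1/n$. Since $nh/(km)\asymp e^L/L$, the matrix $I+nG/(km)$ dominates a constant times $(I+e^L\Sigma)/L$. Hence
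$$\mathcal D\ge\frac12\sum_t\ln\det(I+e^L\Sigma_t)-O(k\ln L).\tag9$$

Every principal minor of $\Sigma_t$ has the form $D_r(\sqrt2s,\sqrt2s)$. By Lemma 1, reducing all gaps to $h_t=h_0/x_t$ can only decrease $\det(I+e^L\Sigma_t)$. After this reduction, $\Sigma_t$ is Toeplitz. By Poisson summation, its symbol on $[-\pi,\pi]$ is
$$\sigma(\omega)=\frac{\sqrt\pi}{h_t}\sum_{l\in\mathbb Z}e^{-(\omega+2\pi l)^2/(4h_t^2)}\ge e^{-Lx_t^2\omega^2/\pi^2}.$$
The log-determinant of a Toeplitz matrix with positive symbol is at least its size times the mean logarithm of the symbol. This inequality of Szegő follows by applying Jensen's inequality to each eigenvalue. Thus
$$\ln\det(I+e^L\Sigma_t)\ge k_tL\int_0^1(1-x_t^2y^2)^+dy=k_tL\,\frac{\varphi(x_t)}{x_t}.$$
Combining this with (8), (9) and Lemma 2,
$$R(n,\Theta_{c,d})\ge(1-o(1))\frac{\sqrt mL^{3/2}}\pi\sum_t\eta(1-\eta)\frac t{t+\eta}\varphi(u(t+\eta)).$$
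The sum tends to $F_2(u)$ as $\eta\to0$. This proves the lower bound in Theorem 1(iii). ∎

### 3.5. Short Messages: Upper Bound

Replacing $(n,m)$ by $(n^+,mn^+/n)$ changes none of the asymptotic formulas. We therefore assume that the Poisson means satisfy $\sum_i\lambda_i=n$ and $\lambda_i\le m$. The *mean profile* is $f_j=\sum_i\mathrm{Po}_{\lambda_i}(j)$, $j\ge1$.

For a summable non-negative sequence $g$, let $Q_g=\bigotimes_j\mathrm{Po}_{g_j}$. Since $\ln(Q_f/Q_g)$ is affine, any law $P$ with mean $f$ satisfies
$$D(P\|Q_g)=D(P\|Q_f)+\Delta(f,g),\qquad\Delta(f,g)=\sum_j\Big(f_j\ln\frac{f_j}{g_j}-f_j+g_j\Big).\tag{10}$$
The $j$-th term of $\Delta$ is at most $(f_j-g_j)^2/g_j$. In particular, it is at most $g_j$ when $f_j\le g_j$.

**Lemma 3.** *The law $P$ of the profile satisfies $D(P\|Q_f)=O(\sqrt m(1+L))$ if $1\le m\le n^{2/3}$, and $D(P\|Q_f)=O(m\ln n)$ if $1/n\le m\le1$.*

*Proof.* Put $\sigma_j=\max_{\lambda\le m}\mathrm{Po}_\lambda(j)$. Give each symbol an independent uniform label in $\{1,\dots,r\}$. Let $\Phi^{(t)}$ be the profile of the symbols labeled $t$, and let $S_t$ be the set of symbols with label at most $t$.

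Given $S_t$, the profile $\Phi^{(t)}$ is independent of the profiles with larger labels. Its conditional law $P_t$ has mean $F=t^{-1}\sum_{i\in S_t}\mathrm{Po}_{\lambda_i}$. Data processing, the chain rule, convexity and (10) give
$$D(P\|Q_f)\le\sum_{t=1}^r\mathbb ED(P_t\|Q_{f/r})=\sum_{t=1}^r\mathbb E\big[D(P_t\|Q_F)+\Delta(F,f/r)\big].$$

Each $i\in S_t$ independently contributes one point with probability $b=(1-e^{-\lambda_i})/t$. As in [17], the divergence of this contribution from the Poisson vector of the same mean is $b+(1-b)\ln(1-b)\le b^2\le\lambda_i/t^2$. The first terms therefore sum to at most $\sum_tn/(rt)$, which tends to 0 as $r\to\infty$.

Next, $\mathbb EF_j=f_j/r$ and $\operatorname{Var}F_j\le\sigma_jf_j/(rt)$. Jensen's inequality in the form $\mathbb E[Z\ln(Z/\mathbb EZ)]\le\mathbb EZ\cdot\ln(\mathbb EZ^2/(\mathbb EZ)^2)$ gives
$$\mathbb E\Delta(F,f/r)\le\sum_j\frac{f_j}r\ln\Big(1+\frac{r\sigma_j}{tf_j}\Big).$$
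Bounding the sum over $t$ by an integral,
$$D(P\|Q_f)\le\sum_jf_j\int_0^1\ln\Big(1+\frac{\sigma_j}{xf_j}\Big)dx\le\sum_{j\ge1}\sigma_j\Big[1+\ln\Big(1+\frac{f_j}{\sigma_j}\Big)\Big].$$

We have $\sigma_j\le j^{-1/2}$, and $\sigma_j=\mathrm{Po}_m(j)$ for $j\ge m$. If $m\le1$, then $\sum_j\sigma_j\le m$, and concavity gives the bound $m(1+\ln(1+n/m))$.

If $m\ge1$, then $\sum_j\sigma_j\le3\sqrt m$. Use
$$\ln\Big(1+\frac{f_j}{\sigma_j}\Big)\le\ln^+\frac mj+\ln\Big(1+\frac{jf_j}{m\sigma_j}\Big).$$
The first term contributes $O(\sqrt m)$. By concavity and $\sum_jjf_j=n$, the second contributes at most $3\sqrt m\ln(1+e^L)$. ∎

It remains to describe $f$ economically. For a family $\mathcal F$ of mean profiles, define its *cost* by
$$\mathcal C(\mathcal F)=\inf_w\ \sup_{f\in\mathcal F}\ \min_g\Big\{\ln\frac1{w(g)}+\Delta(f,g)\Big\},$$
where $w$ ranges over finitely supported probability weights on sequences. Coding with $\sum_gw(g)Q_g$ shows that a class whose mean profiles lie in $\mathcal F$ has
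$$R\le(1+o(1))\big[\mathcal C(\mathcal F)+\sup D(P\|Q_f)\big].\tag{11}$$
The log-sum inequality gives $\mathcal C(\mathcal F+\mathcal F')\le\mathcal C(\mathcal F)+\mathcal C(\mathcal F')$. A union of $r$ families costs at most $\ln r$ more than the costliest one.

**A coordinatewise bound.** Suppose only that $\sum_i\lambda_i\le n$ and $\lambda_i\le m$. Then $f_j\le\min(n,U_j)$, where $U_j=nm^{j-1}/j!$. This sequence is log-concave, so $U_j\ge1$ exactly for $j\le K$, for some $K=O(m+\ln n)$.

For $j\le K$, let $g_j$ be $f_j$ rounded up to a positive perfect square. This contributes at most 4 to $\Delta$ and leaves at most $2\sqrt{\min(n,U_j)}$ choices. For $j>K$, take $g_j=U_j$. These terms are below 1, and at least halve at each step once $j\ge2m$, so they sum to at most $2m+2$. Hence
$$\mathcal C\le\frac12\sum_{j=1}^K\ln\min(n,U_j)+O(K+m)=O\big((m+\ln n)\ln n\big).\tag{12}$$

For larger means we need a sharp covering bound.

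**Lemma 4.** *Let $L\to\infty$, $L\ll T=O(L^2)$ and $\varepsilon=e^{-L/2}/L$. Let $E\subset[0,1]$ be closed, possibly infinite. Consider the functions $M(y)=\int e^{xy}d\mu(x)$ on $[0,T]$, where $\mu$ is a probability on $E$. Their logarithms have an $\varepsilon$-net in the uniform norm with log-cardinality at most*
$$\frac{\sqrt TL^{3/2}}{2\pi}\Big[\varphi\Big(\frac{\pi|E|}{\sqrt{TL}}\Big)+o(1)\Big],$$
*uniformly in $E$.*

*Proof.* Each $\ln M$ vanishes at 0 and is non-decreasing and 1-Lipschitz. Classify these functions by their integer parts at integer arguments. There are at most $2^T$ classes, and $T=o(\sqrt TL^{3/2})$. Within a class, the functions differ by at most 2.

It suffices to bound the size of any finite $\varepsilon$-separated subset of one class. Fix a member $M_0$, and let $\mathcal H$ be the corresponding set of ratios $M/M_0$. These take values in $[e^{-2},e^2]$. Put $V_0=1$ and
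$$V_k=\max\big\{|\det[h_a(y_b)]|:\ h_1,\dots,h_k\in\mathcal H,\ y_1,\dots,y_k\in[0,T]\big\}.$$
The span of $\mathcal H$ has dimension at most $|E|$, so $V_k=0$ for $k>|E|$.

Let $D_k^*$ be the supremum of $D_k$ over points $x_a\in[0,1]$ and $y_b\in[0,T]$. For such points in any order,
$$|\det[e^{x_ay_b}]|\le D_k^*\operatorname{per}[e^{x_ay_b}],$$
where per denotes the permanent. Integrating each $x_a$ against its measure and dividing by $\prod_bM_0(y_b)$ gives $V_k\le D_k^*\,k!\,e^{2k}$.

Put $k_1=\lceil\sqrt{TL}\rceil$ and $\delta=\varepsilon/(e^2(k_1+2))$. By Lemma 1, uniformly for $k\le k_1$,
$$\ln\frac{V_k}{\delta^k}\le\frac{\sqrt TL^{3/2}}{2\pi}\Big(x-\frac{x^3}3+o(1)\Big),\qquad x=\frac{\pi k}{\sqrt{TL}}.\tag{13}$$
Choose $k\in\{0,\dots,k_1\}$ maximizing $V_k/\delta^k$. The bound (13) is negative at $k_1$, and $V_1>\delta$. Hence $1\le k<k_1$ and $k\le|E|$. Maximality gives $V_{k+1}\le\delta V_k$ and $V_{k-1}\le V_k/\delta$.

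Let $\mathbf A=[h_a(y_b)]$ attain $V_k$, with rows indexed by $b$. Define the column $z(h)=(h(y_b))_b$ and the row $r(y)=(h_a(y))_a$. By Cramer's rule, the entries of $\mathbf A^{-1}z(h)$ and $r(y)\mathbf A^{-1}$ have absolute value at most 1. Those of $\mathbf A^{-1}$ have absolute value at most $1/\delta$. The Schur complement formula gives
$$|h(y)-r(y)\mathbf A^{-1}z(h)|\le V_{k+1}/V_k\le\delta.$$

Thus $\|z(h)-z(h')\|_\infty\le\delta$ implies $\|\ln h-\ln h'\|_\infty\le e^2(k+2)\delta<\varepsilon$, and so $h=h'$. The cubes of side $\delta$ centered at the points $z(h)$ are therefore disjoint. They lie in $\mathbf A[-1-k/2,\,1+k/2]^k$. Comparing volumes gives $|\mathcal H|\le(k+2)^kV_k/\delta^k$, and (13) completes the proof. ∎

Assume now that $\ln n\ll m\ll n^{2/3}$. For $\Theta_{c,d}$, all means are multiples of $\gamma=m/d$. We treat $\mathcal P_{m/n}$ at the same time, with the conventions $\gamma=0$ and $u=\infty$.

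**Means in $(m/4,m]$.** We show that these means contribute a family of cost at most
$$\frac{L^{3/2}}\pi\Big[\int_{\sqrt m/2}^{\sqrt m}\varphi\Big(\frac{\pi s}{\gamma\sqrt L}\Big)ds+o(\sqrt m)\Big].\tag{14}$$
The estimate will be uniform in $\gamma$, and will use only $L\to\infty$ and $m/L\to\infty$.

Divide $(\sqrt m/2,\sqrt m]$ into $B$ intervals of equal length $\ell\sim\min(L,(mL)^{1/4})$, with $\ell\le L$. Then $\sqrt L\ll\ell\ll\sqrt m$. A *packet* is a non-empty set of at most $A=\lceil L^2e^L\rceil$ symbols whose values $\sqrt{\lambda_i}$ lie in one interval $(s,s+\ell]$. Its mean profile is
$$f_j=\frac{M(j)}{j!},\qquad M(y)=\sum_ie^{-\lambda_i}\lambda_i^y.$$

Put $y_0=(s-2\sqrt L)^2$, $y_1=(s+\ell+2\sqrt L)^2$ and $X=2\ln(1+\ell/s)$. On $[y_0,y_1]$,
$$M(y)=M(y_0)\,s^{2(y-y_0)}\int e^{xX(y-y_0)}d\mu(x),$$
where $\mu$ is a probability on the possible values of $X^{-1}\ln(\lambda/s^2)\in[0,1]$. Lemma 4 applies to the integral, with
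$$T=X(y_1-y_0)\sim4\ell^2,\qquad|E|\le1+\frac{2(s+\ell)\ell}\gamma.$$

The function $2y_0\ln t-t^2$ has derivative $O(\ell)$ on $[s,s+\ell]$. Thus $\ln M(y_0)$ ranges over an interval of length $\ln A+O(\ell^2)$, and specifying it within $\varepsilon$ costs $O(L)$. We obtain $g_j$ with $|\ln(g_j/f_j)|\le2\varepsilon$ for $j\in[y_0,y_1]$. These coordinates contribute $O(A\varepsilon^2)=O(1)$ to $\Delta$.

For $j<y_0$ take $g_j=A\,\mathrm{Po}_{s^2}(j)$, and for $j>y_1$ take $g_j=A\,\mathrm{Po}_{(s+\ell)^2}(j)$. Then $g_j\ge f_j$, and by (3) these coordinates contribute at most $2Ae^{-4L}=o(1)$. A packet therefore costs at most
$$\frac{\ell L^{3/2}}\pi\Big[\varphi\Big(\frac{\pi s}{\gamma\sqrt L}\Big)+o(1)\Big].$$

At most $4n/m=8B\ell e^L$ symbols have means in $(m/4,m]$. They can be split into at most one packet per interval, plus at most $8B/L$ further packets. Specifying the number of packets in every interval costs $O(B)$. Summing the costs proves (14).

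**All means.** Put $m_*=m^{1/4}\ln^{3/4}n$. Apply (14) to each $m_i=4^{-i}m\ge m_*$, with $L_i=L+i\ln8$. Its conditions hold uniformly, because $L\le L_i\le\ln n\ll m_*$.

After division by $\sqrt mL^{3/2}$, the $i$-th cost is $O(2^{-i}(1+i)^{3/2})$. For fixed $i$, its upper limit is at most $\frac1\pi\int_{2^{-i-1}}^{2^{-i}}\varphi(ut)\,dt$.

By (12), the remaining means cost $O(m_*\ln n)$. Relative to $\sqrt mL^{3/2}$, this has order
$$\Big(\frac{\ln n}m\Big)^{1/4}\Big(\frac{\ln n}L\Big)^{3/2}.$$
This tends to 0, since either $L\ge\frac12\ln n$ or $m\ge n^{1/3}$. Dominated convergence, Lemma 3 and (11) now give
$$R\le\Big(\frac{F_2(u)}\pi+o(1)\Big)\sqrt mL^{3/2}.$$
This completes Theorem 1(iii) and proves the upper bound in Theorem 2(i). ∎

### 3.6. Completion of Theorems 1 and 2(i)

For Theorem 1(ii), fix $u,v\in(0,1)$. Eventually $n$ lies between
$$n_1=\Big\lceil\frac{\pi^2cd}{u^2\Lambda}\Big\rceil\quad\text{and}\quad n_2=\lceil8vcd\Lambda\rceil.$$
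Part (iii) applies at $n_1$ because $d^2/\Lambda\gg\ln c$, and there $L\sim\Lambda$. Part (i) applies at $n_2$. By monotonicity,
$$\frac12-\frac{u^2}{12}-o(1)\le\frac{R(n,\Theta_{c,d})}{d\Lambda}\le F_1(v)+o(1).$$
Letting $u,v\to0$ proves (ii).

For the lower bound in Theorem 2(i), take $d=\lceil\sqrt mL\rceil$ and $c=\lceil nd/m\rceil$. Then $\Theta_{c,d}\subset\mathcal P_{m/n}$ and $nd/c\sim m$. Also $\Lambda\sim L$, $d\gg\ln c$ and $n/(cd)\sim L^{-2}$. Theorem 1(iii) applies with $u=\infty$. ∎

### 3.7. Very Small Probabilities: Theorem 2(ii) and (iii)

Let $1/n\ll m=O(\ln n)$ and $1\le k=O(\ln n)$. In Lemma 2, take
$$c=n^3,\quad d=\lfloor n^2m\rfloor,\quad\lambda_a=a\gamma\lfloor d/k\rfloor,\quad J=\{2,\dots,k+1\},\quad w_j=km^j/j!.$$
Then $c\gamma^2\to0$ and $\lambda_1\sim m/k$. Vandermonde's formula and the inequality $a!\ge k^ae^{-k}$ give
$$\det[\lambda_a^j]_{a\le k,\,j\in J}=\lambda_1^{\sum_Jj}\,(k!)^2\prod_{a<k}a!\ \ge\ e^{-O(k^2)}\prod_{j\in J}m^j.$$
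Since $\det G=(\det[\mathrm{Po}_{\lambda_a}(j)])^2/\prod_jw_j$, it follows that
$$\mathcal D\ge\frac12\sum_{j=2}^{k+1}\ln U_j-O(k(k+m)),\tag{15}$$
with an absolute implicit constant.

**Part (iii).** The upper bound follows from (11), (12) and Lemma 3. For the lower bound, take $k=\lfloor\delta\ln n\rfloor$ with $\delta>0$ small and fixed, and reduce $m$ to $k$. Then $U_j\ge n/(k+1)$ on $J$, so (15) gives $\mathcal D\ge\frac14k\ln n$. Lemma 2 applies.

**Part (ii).** Put $S=\frac12\sum_{j=2}^K\ln U_j$, the sum in the statement. Since $U_2\to\infty$, we have $K\ge2$. Log-concavity gives $S\ge\frac14(K-1)\ln U_2$.

Moreover, $K+m=o(\ln U_2)$. Indeed, $K=2$ when $m\le n^{-1/2}$. Otherwise $\ln U_2\ge\frac12\ln n-1$, while $K=o(\ln n)$ by Stirling's formula. Thus $K(K+m)=o(S)$, and (15) with $k=K-1$ proves the lower bound.

For the upper bound, first suppose $m\ge1/\ln n$. Then $U_j\ge n(\ln n)^{-2(j-1)}$ for $j\le\ln n$. Hence $K\ge\ln n/(3\ln\ln n)$ and $S\gg\ln^{3/2}n$. By (11), (12) and Lemma 3,
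$$R\le(1+o(1))\big(S+O(\ln^{3/2}n)\big)\sim S.$$

If $m<1/\ln n$, Lemma 3 contributes only $O(1)$. We remove the term $j=1$ from (12) by setting $g_1=n-\sum_{j\ge2}jg_j$. For $j\ge2$ we have $|g_j-f_j|\le3\sqrt{U_j}$. Since $\sum_jjf_j=n$,
$$|g_1-f_1|\le3\sum_{j\ge2}j\sqrt{U_j}=O(\sqrt{nm}).$$
As $f_1\ge ne^{-m}$, the first coordinate contributes $O(1)$ to $\Delta$. The cost is then at most $S+O(K)\sim S$, and (11) completes the proof. ∎

## References

1. Haussler, D. A general minimax result for relative entropy. *IEEE Trans. Inform. Theory* **1997**, 43, 1276–1280.
2. Kieffer, J.C. A unified approach to weak universal source coding. *IEEE Trans. Inform. Theory* **1978**, 24, 674–682.
3. Åberg, J.; Shtarkov, Y.M.; Smeets, B.J.M. Multialphabet coding with separate alphabet description. In *Proc. Compression and Complexity of Sequences*, 1997.
4. Orlitsky, A.; Santhanam, N.P.; Zhang, J. Universal compression of memoryless sources over unknown alphabets. *IEEE Trans. Inform. Theory* **2004**, 50, 1469–1481.
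5. Garivier, A. A lower-bound for the maximin redundancy in pattern coding. *Entropy* **2009**, 11, 634–642.
6. Shamir, G.I. Universal lossless compression with unknown alphabets: the average case. arXiv:cs/0603068, 2006.
7. Acharya, J.; Das, H.; Orlitsky, A. Tight bounds on profile redundancy and distinguishability. In *Advances in Neural Information Processing Systems 25*, 2012.
8. Acharya, J.; Das, H.; Jafarpour, A.; Orlitsky, A.; Suresh, A.T. Tight bounds for universal compression of large alphabets. In *Proc. IEEE ISIT*, 2013.
9. Zhang, C.-H. Generalized maximum likelihood estimation of normal mixture densities. *Statist. Sinica* **2009**, 19, 1297–1318.
10. Ma, Y.; Wu, Y.; Yang, P. On the best approximation by finite Gaussian mixtures. arXiv:2404.08913, 2024.
11. Tang, J.; Polyanskiy, Y. Capacity of noisy permutation channels. arXiv:2111.00559, 2021.
12. Han, Y.; Niles-Weed, J. Approximate independence of permutation mixtures. arXiv:2408.09341, 2024.
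13. Balle, B.; Bell, J.; Gascón, A.; Nissim, K. The privacy blanket of the shuffle model. In *Proc. CRYPTO*, 2019.
14. Goreinov, S.A.; Tyrtyshnikov, E.E. The maximal-volume concept in approximation by low-rank matrices. *Contemp. Math.* **2001**, 280, 47–51.
15. Karlin, S.; McGregor, J. Coincidence probabilities. *Pacific J. Math.* **1959**, 9, 1141–1164.
16. Borell, C. Convex measures on locally convex spaces. *Ark. Mat.* **1974**, 12, 239–252.
17. Kontoyiannis, I.; Harremoës, P.; Johnson, O. Entropy and the law of small numbers. *IEEE Trans. Inform. Theory* **2005**, 51, 466–472.
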